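# ON THE WORST-CASE ORDER OF GAUSSIAN APPROXIMATION FOR SUMS OF INDEPENDENT PROCESSES OF FINITE 2-VARIATION

Claude

*Autonomous unpublished manuscript*

Let $S$ be a centred sum of independent processes with one-dimensional time. Suppose that the supremum and the 2-variation of the $i$th summand are at most $\tau_i$, where $\mathsf E\tau_i^2<\infty$. Theorem 1 couples $S$ with a Gaussian process of the same covariance so that the expected uniform distance is at most an absolute constant times

$$\int_0^\infty\log^+\sum_iP(\tau_i>y)\,dy+\big(\mathsf E\max_i\tau_i^2\big)^{1/2}.$$

It also bounds the higher moments, and it extends to function classes with uniform covering numbers $O(\varepsilon^{-2})$. Theorem 2 shows that this order is attained for every choice of the laws of the $\tau_i$, and that the result fails for $r$-variation with $r>2$. Section 3 applies the result to empirical processes, including a process of regression residuals with scalar errors that does not converge in the space $D$.

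## 1. INTRODUCTION

With a view to regression residuals, Lachout [10] studied the processes

$$X_n(t)=\sum_{i=1}^n\sum_{j=1}^{k(i)}a_{ij}\big(I(X_i<\varphi_{ij}(t))-P(X_i<\varphi_{ij}(t))\big).\tag{1}$$

He obtained Gaussian finite-dimensional limits when the covariances converge and the sizes $\sum_j|a_{ij}|$ of the summands are uniformly small. For statements about whole trajectories he needed convergence in $D$. He showed that this convergence fails for the second order term of the residual empirical distribution function. We ask whether the sizes of the summands alone force the trajectories to be close to Gaussian ones, with or without a limit, and how close. For one-dimensional time we answer this up to an absolute constant.

The classical answers concern special summands. Komlós, Major and Tusnády [9] obtained the error $\log n$ for i.i.d. partial sums with exponential moments and for the uniform empirical process. Sakhanenko [18] proved moment inequalities for partial sums of non-identically distributed variables. Weighted approximations of the uniform empirical process appear in [5, 13]. Rio [17], Koltchinskii [8] and Cattaneo and Yu [3] treat function classes through dyadic partitions of the sample space; the logarithmic rate is reached there under restrictions on the law of the observations and on the functions as functions of the observation. Berthet and Mason [1] assume only entropy bounds, but lose a power of $n$. In [6] the supremum over the class stays outside the probability.

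Here nothing is assumed about the sample space, the covariance or the shape of the laws. The summands may be unbounded, and their paths may have infinite total variation.

The proof does not use quantile transformations. Several of its ingredients are borrowed. Random halving of a sample goes back to [9]. Couplings built from Stein identities and Gaussian interpolation are used in [2, 4]. The splitting of a displacement into a forward and a backward martingale is the idea of Lyons and Zheng [12]. The determinant argument in Lemma 1 is familiar from ridge regression, and the isometry in Lemma 5 from operator theory. The role of the exponent 2 is suggested by discrepancy theory [14].

We use the following notation.

$T$ is a countable set and $\|z\|=\sup_{t\in T}|z(t)|$.

$\|X\|_p=(\mathsf E\|X\|^p)^{1/p}$ for a process or a real random variable $X$.

$|x|$ is the Euclidean norm; $\|M\|_{op}$, $\|M\|_{HS}$, $\|M\|_{tr}$ are the operator, Hilbert–Schmidt and trace norms.

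$c,C$ are positive absolute constants that may change from line to line.

Probability spaces are enlarged whenever necessary.

## 2. MAIN RESULTS

**Definition 1.** For linearly ordered $T$ and $r\ge1$ put

$$v_r(z)=\max\Big\{\|z\|,\ \sup_{t_0<\dots<t_m}\Big(\sum_j|z(t_j)-z(t_{j-1})|^r\Big)^{1/r}\Big\}.$$

**Definition 2.** A set $\mathcal Z$ of functions $T\to[-1,1]$ is called *thin* if, for every finitely supported probability $Q$ on $\mathcal Z$ and every $k\ge1$, any $k+1$ points of $T$ include two points $s,t$ with $\int(z(s)-z(t))^2\,dQ\le1/k$.

The ball $\{v_2\le1\}$ is thin, since the $k$ consecutive squared increments add up to at most 1. No order is needed in general. Suppose that the functions are bounded by 1, and that $T$ can be covered by $(A/\varepsilon)^2$ balls of radius $\varepsilon$ in every $L^2(Q)$, for all $\varepsilon\le1$. Then $\mathcal Z/(2A)$ is thin by the pigeonhole principle.

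Let $(\tau_i,Y_i)$, $i=1,\dots,n$, be independent pairs, where $\tau_i\ge0$, $\mathsf E\tau_i^2<\infty$ and $Y_i$ is a process on $T$. Put

$$Z_i=\tau_iY_i,\qquad S=\sum_{i=1}^n(Z_i-\mathsf EZ_i),\qquad N(y)=\sum_{i=1}^nP(\tau_i>y).$$

The main example is $\tau_i=v_2(Z_i)$. The letter $G$ denotes a centred Gaussian process with the covariance of $S$. The proofs of both theorems are given in Section 4.

**Theorem 1.** Let all $Y_i$ take values in one thin set. Then $G$ can be constructed so that, simultaneously for all $p\ge2$,

$$\|S-G\|_p\le C\Big\{\int_0^\infty\log^+N(y)\,dy+p\,\big\|\max_i\tau_i\big\|_p\Big\}.\tag{2}$$

**Theorem 2.** Let $T=\mathbb Q\cap[0,1]$.

(i) For any $n$ and any laws of $\tau_1,\dots,\tau_n$ with finite second moments, there are $Y_i$ with $v_1(Y_i)\le1$ such that every coupling satisfies

$$\mathsf E\|S-G\|\ge c\Big\{\int_0^\infty\log^+N(y)\,dy+\big\|\max_i\tau_i\big\|_2\Big\}.$$

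(ii) If $r>2$ and $n$ is a power of two, there are independent $Z_i$ with $v_r(Z_i)\le1$ such that every coupling satisfies $\mathsf E\|S-G\|\ge c\,n^{1/2-1/r}$.

Thus the worst-case error is known for every profile of sizes. It has the same order for 2-variation as for total variation. For non-random $\tau_1\ge\dots\ge\tau_n$ this order is

$$\tau_1+\frac{\tau_2}2+\dots+\frac{\tau_n}n,$$

because $\int\log^+N=\sum_{k\ge2}\tau_k\log\frac k{k-1}$.

**Corollary.** The coupling of Theorem 1 satisfies

$$\|S-G\|_p\le Cp\Big(\sum_i\mathsf E\tau_i^p\Big)^{1/p},\qquad p\ge2.\tag{3}$$

If $\tau_i\le\tau$ for a constant $\tau$, and $B^2=\sum_i\mathsf E\tau_i^2$, then for $x>0$

$$P\big(\|S-G\|>C\tau\{\log(2+B/\tau)+x\}\big)\le e^{-x}.\tag{4}$$

*Proof.* Insert $N(y)\le y^{-p}\sum\mathsf E\tau_i^p$ into (2) to get (3). For (4) use $N(y)\le B^2y^{-2}I(y<\tau)$ and Markov's inequality with $p=\max(2,x)$. □

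For $Z_i(t)=\xi_iI(i\le t)$, (3) is a moment inequality of Sakhanenko's type. For the uniform empirical process, (4) is the inequality of [9] up to constants. One classical result does not extend. If the $\tau_i$ are standard exponential, the worst-case order is $\log^2n$, whereas [9] gives $\log n$ for i.i.d. partial sums.

## 3. APPLICATIONS

Suprema are taken over any prescribed countable set of arguments.

**Case 1.** In (1) let $t$ be real and let $X_1,\dots,X_n$ be independent vectors with arbitrary laws. Let every coordinate of every $\varphi_{ij}$ be monotone. Denote by $A_1\ge\dots\ge A_n$ the ordered sizes $\sum_j|a_{ij}|$. Then there is a centred Gaussian process $G_n$ with the covariance of the process $X_n$ such that

$$P\Big(\|X_n-G_n\|>C\Big\{\sum_kA_k/k+A_1x\Big\}\Big)\le e^{-x},\qquad x>0.$$

Moreover, $\|X_n-G_n\|\to0$ in probability if $A_1\to0$ and $\sum A_k^2$ stays bounded.

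*Proof.* The set $\{t:X_i<\varphi_{ij}(t)\}$ is an interval, so we may take $\tau_i=2\sum_j|a_{ij}|$. Apply (2) and (4). □

The domination, continuity and disjointness conditions of [10, Theorem 2] are not needed, and the covariances need not converge.

**Case 2.** Let $X_i$ be independent real variables with arbitrary distribution functions $F_i$. Let $|a_i|\le1$, $A=\sum F_i$ and $0<\alpha<1/2$. Then $S(t)=\sum a_i(I(X_i\le t)-F_i(t))$ admits a coupling, depending on $\alpha$, with

$$\mathsf E\sup_{t:A(t)>0}\frac{|S(t)-G(t)|}{A(t)^\alpha}\le C\Big(\frac1\alpha+\frac1{\sqrt{1-2\alpha}}\Big).$$

*Proof.* Apply Theorem 1 to $Z_i(t)=a_iI(X_i\le t)A(t)^{-\alpha}$ with $\tau_i=2A(X_i)^{-\alpha}$. Since $\sum_iP(A(X_i)<s)\le s$, we have $N(y)\le(2/y)^{1/\alpha}$. Hence $\int\log^+N\le2/\alpha$ and $\mathsf E\max\tau_i^2\le4/(1-2\alpha)$. □

For uniform variables and $a_i=1$, this is a weighted approximation of the kind found in [5, 13].

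The last case concerns the process of [10, Case 3], for scalar errors. Consider a regression model with uniformly bounded rows $x_i\in\mathbb R^d$, $d$ fixed, and i.i.d. errors $e_i$ with distribution function $F$. For $\eta=\eta(n)=O(n^{-1/2})$, $t\in\mathbb R$ and $s\in[-1,1]^d$ put

$$W_n(t,s)=n^{-1/4}\sum_{i=1}^n\big\{I[e_i<t+\eta x_is]-I[e_i<t]-F(t+\eta x_is)+F(t)\big\}.$$

**Case 3.** If $F$ is Lipschitz, there are centred Gaussian processes $G_n$ with the covariances of $W_n$ such that

$$\sup_{t,s}|W_n(t,s)-G_n(t,s)|=O_p\big(n^{-1/(4d+4)}\log n\big).$$

*Proof.* Restrict $s$ to a grid of mesh $1/m$, which has $K=O(m^d)$ points, and place the $K$ sections in $t$ one after another. In each section the uncentred $i$th term of the sum is, up to sign, the indicator of a bounded interval. Hence its $v_2$ is at most $2\sqrt K$. By (4), the error on the grid is $O_p(n^{-1/4}m^{d/2}\log n)$. Extend $G_n$ beyond the grid by its conditional law.

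Rounding $s$ to the grid changes $n^{1/4}W_n$ by a sum of bounded independent terms with variance $O(\sqrt n/m)$. Round $s$ finely to $s_0$, and round $t$ to quantiles of $\sum_iF(t+\eta x_is_0)$. This covers the vectors $(I[e_i<t+\eta x_is])_i$ by $(n/\varepsilon)^{O(1)}$ brackets of total expected width at most $\varepsilon\le1$. Bernstein's inequality for $W_n$, and Dudley's bound for $G_n$, therefore bound the effect of rounding to the grid by

$$O_p\big(m^{-1/2}\sqrt{\log n}+n^{-1/4}\log n\big).$$

Take $m=\lceil n^{1/(2d+2)}\rceil$. □

So the trajectories are uniformly close to Gaussian ones even where convergence in $D$ fails. We do not claim that the rate in Case 3 is optimal, and we do not treat vector errors.

## 4. PROOFS OF THEOREMS

For $z_i$ in a thin set and weights $\mu_i\ge0$ of total mass $L$, consider the pseudometric

$$\rho(s,t)^2=\sum_i\mu_i(z_i(s)-z_i(t))^2.\tag{5}$$

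A set whose mutual distances exceed $\sqrt{L/k}$ has at most $k$ points. Hence $T$ has a $\sqrt{L/k}$-net of at most $k$ points. By convexity of the square, the functions $(\theta z+\theta'z')/2$ with $z,z'\in\mathcal Z$ and $|\theta|,|\theta'|\le1$ again form a thin set.

Besides the minimax theorem and Kakutani's fixed point theorem, we use the following known facts.

(A) Let a centred Gaussian process $X$ have variances at most $v$ and $L^2$-increments dominated by (5). Then $\|X\|_p\le C\sqrt v\,(\sqrt{\log(2+L/v)}+\sqrt p)$. This follows from Dudley's bound and Gaussian concentration [11].

(B) For independent $\eta_i\ge0$ and $p\ge2$, $\|\sum\eta_i\|_p\le Cp\max\{\sum\mathsf E\eta_i,(\sum\mathsf E\eta_i^p)^{1/p}\}$; see [7].

(C) For a standard Gaussian vector $g$ and a Borel set $A$, $\mathsf E\exp(\operatorname{dist}(g,A)^2/4)\le1/P(g\in A)$; see [15].

(D) The Ornstein–Uhlenbeck operator with correlation $\varrho$ is a contraction from $L^2$ to $L^{1+\varrho^{-2}}$; see [16].

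(E) If $\|B_j^\top B_k\|_{op}$ and $\|B_jB_k^\top\|_{op}$ are at most $\omega(j-k)^2$, then $\|\sum B_j\|_{op}\le\sum_l\omega(l)$. This is the Cotlar–Stein lemma [19].

Couplings are composed by sampling from conditional distributions. Our bounds pass to weak limits of couplings by Fatou's lemma.

In Lemmas 1–6 the set $T$ is finite. For fixed $z_1,\dots,z_n$ in a thin set, write $\Phi x=\sum x_iz_i$ and $\Phi_tx=(\Phi x)(t)$. The *residuals* of an $n\times n$ matrix $M$ with columns $m_i$ are $r_i=z_i-\Phi m_i$. For $d\ge1$, let $\mathcal M_d$ be the compact convex set of matrices with

$$\|M\|_{op}\le2,\qquad\|M\|_{tr}\le224\,d,\qquad\max_i\|r_i\|\le17.$$

The first two lemmas approximate each $z_i$ by combinations of the others, at all resolutions.

**Lemma 1.** For every probability $w$ on $T$ there is $M\in\mathcal M_d$ with $\sum_tw_tr_i(t)^2\le56/d$ for all $i$.

*Proof.* a) We sort the indices into classes $B_0,B_1,\dots$. An index in $B_b$ receives the weight $\mu_i=4^b/n$.

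At stage $b$, give the weight $4^b/n$ provisionally to all unclassified indices, and let $\rho_b$ be the resulting pseudometric (5). Extend $T_{b-1}$, where $T_{-1}=\emptyset$, to a maximal set $T_b$ with mutual $\rho_b$-distances greater than 1. Put

$$|f|_b^2=d\sum_tw_tf(t)^2+\sum_{t\in T_b}f(t)^2.$$

For weights $\nu_k\ge0$ let $\Sigma_\nu=\sum\nu_kz_k\otimes z_k$, acting in the corresponding Hilbert space. With the convention $m_k=0$ if $\nu_k=0$,

$$\min_m\Big\{\sum_k\frac{m_k^2}{\nu_k}+|z_i-\Phi m|_b^2\Big\}=\langle z_i,(I+\Sigma_\nu)^{-1}z_i\rangle_b.\tag{6}$$

The minimum is attained at $m_k=\nu_k\langle z_k,(I+\Sigma_\nu)^{-1}z_i\rangle_b$. It decreases in $\nu$ and increases with the norm.

Let $B$ start as the set of unclassified indices. Let $\nu=\mu$ on $B_0\cup\dots\cup B_{b-1}\cup B$, and $\nu=0$ elsewhere. As long as (6) exceeds 56 for some $i\in B$, remove one such $i$ and update $\nu$. The remaining set is $B_b$. For $i\in B_b$, the final minimizer is the column $m_i$. The procedure ends, because (6) is at most $1/\nu_i$.

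For $i\in B_b$ we have $|r_i|_b^2\le56$, which gives the asserted bound. Every $t$ is within $\rho_b$-distance 1 of some $s\in T_b$. The Cauchy–Schwarz inequality gives $|\Phi_tm_i-\Phi_sm_i|\le\sqrt{56}$. Thus $\|r_i\|\le2+2\sqrt{56}\le17$.

b) Let $L=\sum\mu_i\ge1$ be the final total weight, and let $|\cdot|_*$ be the last norm. The last set $T_b$ has at most $2L$ points.

Order the indices by classes. Within $B_b$, $b\ge1$, use the reverse of the order of removal at stage $b-1$. Let $\ell_i$ be the value of (6) for the norm $|\cdot|_*$ and the weights $\nu_k=\mu_k/4$ on $i$ and its predecessors, zero elsewhere. Monotonicity gives $\ell_i>56$ for $i\notin B_0$.

Put $\Sigma=\frac14\sum\mu_kz_k\otimes z_k$. Adding its terms one at a time increases $\log\det(I+\cdot)$ by $-\log(1-\mu_i\ell_i/4)$. Hence

$$14(L-1)\le\tfrac14\sum_i\mu_i\ell_i\le\log\det(I+\Sigma).$$

Let $\pi$ project $T$ onto a $\sqrt{L/k}$-net of at most $k$ points. The functions $z_i\circ\pi$ lie in a space of dimension at most $k$, and

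$$\sum_i\mu_i|z_i-z_i\circ\pi|_*^2\le D/k,\qquad D=(d+2L)L.$$

So the decreasing eigenvalues of $\Sigma$ satisfy $\sum_{j>k}\sigma_j\le D/(4k)$ and $\sum_j\sigma_j\le D/4$. Therefore $\sigma_j\le2D/j^2$, and

$$\log\det(I+\Sigma)\le\int_0^\infty\log(1+2D/x^2)\,dx\le7(d+L).$$

It follows that $L\le3d$ and $\sum\mu_i\ell_i\le112\,d$.

c) Take the final weights $\nu$ of stage $b$. The matrix

$$P^b_{ki}=\sqrt{\mu_k\mu_i}\,\langle z_k,(I+\Sigma_\nu)^{-1}z_i\rangle_b,\qquad k,i\in B_0\cup\dots\cup B_b,$$

is a positive semidefinite contraction, and $P^b_{kk}\le\mu_k\ell_k$. For $b'\le b$, the block $B_{b'}\times B_b$ of $M$ is $2^{b'-b}$ times the same block of $P^b$. The other blocks vanish. Summing over the block diagonals gives $\|M\|_{op}\le2$.

That block of $P^b$ has trace norm at most $\frac12\big(\sum_{B_{b'}}+\sum_{B_b}\big)\mu_k\ell_k$. Hence $\|M\|_{tr}\le2\sum\mu_k\ell_k\le224\,d$. □

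**Lemma 2.** Put $J=\lceil\log_22n\rceil$. There are matrices $M^0=0,M^1,\dots,M^J=I$, with columns $m_i^j$ and residuals $\|r_i^j\|\le17$, that have the following property. For every $t$, with $D^j=\operatorname{diag}(r_i^j(t))_i$, the matrices

$$H_t=\sum_{j<J}(M^{j+1}+M^j)(D^j-D^{j+1}),$$

$$Q_t=\sum_i\sum_{k<J}r_i^k(t)^2\sum_{j\le k+1}2^{(k+1-j)/4}\,m_i^j(m_i^j)^\top$$

satisfy $\|H_t\|_{op}+\|Q_t\|_{op}\le C$ and $\|H_t\|_{HS}^2+\operatorname{tr}Q_t\le CJ$.

*Proof.* Consider families with $M^j\in\mathcal M_{2^j}$, $M^0=0$ and $M^J=I$. Put $r_i^p=0$ for $p>J$. For $1\le j\le k\le J$ define

$$\alpha_i^{jk}=|\langle m_i^j,m_i^k\rangle|+|(M^j)^\top m_i^k|^2,\qquad\bar\alpha_i^p=\sum_{j\le k}2^{-j-(|p-j|+|p-k|)/8}\alpha_i^{jk}.$$

The matrix $(M^j)^\top M^k$ has operator norm at most 4 and trace norm at most $C2^j$. So $\sum_i\alpha_i^{jk}\le C2^j$ and $\sum_i\bar\alpha_i^p\le C$.

Given a family, consider all families whose residuals $\tilde r$ satisfy

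$$\max_t\sum_i\bar\alpha_i^p\,\tilde r_i^p(t)^2\le C2^{-p},\qquad0<p<J.$$

They form a convex set. It is non-empty by Lemma 1 and the minimax theorem, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point, for which

$$\sum_i\alpha_i^{jk}\,r_i^p(t)^2\le C\,2^{j-p+(|p-j|+|p-k|)/8}\quad\text{for all }t,\ j\le k,\ p\ge0.\tag{7}$$

The cases $p=0$ and $p\ge J$ are trivial.

Fix $t$ and $l\ge-1$, and put $B_j=M^jD^{j+l}$ for $1\le j\le J$. For $k=j+h\ge j$, (7) and the boundedness of the residuals give

$$\|B_j^\top B_k\|_{op}^2\le C\|(M^j)^\top M^kD^{k+l}\|_{HS}^2\le C2^{-3(h+l)/4},$$

$$\|B_jB_k^\top\|_{op}^2\le C\|M^jD^{k+l}\|_{HS}^2\le C2^{-3(h+l)/4},$$

$$|\operatorname{tr}B_j^\top B_k|\le\sum_i\alpha_i^{jk}|r_i^{j+l}(t)\,r_i^{k+l}(t)|\le C2^{-3h/8-3l/4}.$$

The second line uses $\alpha^{jj}$. The third uses the Cauchy–Schwarz inequality and (7) with $p=j+l$ and $p=k+l$.

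By (E) and the third line, $A_l=\sum_jB_j$ satisfies $\|A_l\|_{op}\le C$ and $\|A_l\|_{HS}^2\le CJ$. Telescoping gives $H_t=A_{-1}-A_1$.

The matrix $R_l=\sum_jB_jB_j^\top$ has the same norm as the block matrix $(B_j^\top B_k)$, which is at most $C2^{-3l/8}$. Its trace is at most $CJ2^{-3l/4}$. Finally, $Q_t=\sum_{l\ge-1}2^{(l+1)/4}R_l$. □

The next lemma rewrites a fourth order operator in terms of small random displacements. Put

$$\kappa=\tfrac76(\delta_0-\delta_{-2})-\tfrac13(\delta_1-\delta_{-3}),\qquad\lambda(\xi)=\xi^2-\xi+\int e^{s\xi}\kappa(ds).$$

The measure $\kappa$ is antisymmetric about $-1$. Its moments of orders $0,1,2,3$ are $0,1,-2,0$. Taylor's formula therefore gives

$$\lambda(\xi)=\xi^4\int_{-3}^1e^{s\xi}k_0(s)\,ds\tag{8}$$

with an integrable $k_0$. We write $\partial_v$ for the derivative along $v$, and $e^{s\partial_v}$ for the shift by $sv$.

A *centred generator* is a finite sum of operators $\partial_h^2f$ and $f(\cdot+h)-f-\partial_hf$ with non-negative coefficients. It generates a centred Lévy process.

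**Lemma 3.** Let $g$ be standard Gaussian in $\mathbb R^n$ and let $\sigma>0$. Let $v_0=0,v_1,\dots,v_J=v$ be vectors. Put $q_j=v-v_j$ and

$$a_k(g)^2=\sigma^{-2}\sum_{j\le k}2^{(k-j)/4}\big(|v_j|^2+\langle v_j,g\rangle^2\big).$$

There are a vector $U(g)$ and centred generators $\mathcal L^\pm(g)$, all bounded in $g$, such that for every $x_0$ and every smooth $f$ with bounded derivatives

$$\mathsf E\,\lambda(\partial_v)f(x)=\mathsf E\big\{\nabla^2f(x)[v,U]+\mathcal L^+f(x)-\mathcal L^-f(x)\big\},\qquad x=x_0+\sigma g.$$

All jumps have the form $sq_j$ with $|s|\le3$. For every linear functional $\ell$,

$$(\ell U)^2+\mathcal L^+(\ell^2)+\mathcal L^-(\ell^2)\le C\sum_{j<J}(\ell q_j)^2\min(1,a_{j+1})^3.\tag{9}$$

*Proof.* a) Put $a_{J+1}=\infty$ and $b_k=a_k(0)$. Then $a_k$ is $b_k$-Lipschitz, $a_k\ge b_k$ and $a_{k+1}\ge2^{1/8}a_k$. Hence each $g$ belongs to at most $C$ of the sets

$$E_k=\{a_k\le14,\ a_{k+1}\ge1/7\}.$$

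Take a smooth non-increasing $\chi$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty]$. The functions $\chi_k=\chi(a_k^2)-\chi(a_{k+1}^2)$, $0\le k\le J$, form a partition of unity. On the support of $\chi_k$ we have $a_k\le2$ and $a_{k+1}\ge1$. Since $\chi(a_k^2)\equiv0$ unless $b_k\le2$, the derivatives of the $\chi_k$ up to order four are bounded by $C$.

Let $\chi_k\not\equiv0$ and $j\le k$. Let $v'$ lie in the convex hull of $v_0,\dots,v_j$, and let $|s|\le3$, $0\le p\le4$. We claim that

$$\mathsf E\,\chi_k(g)\,\partial_{v'}^pf(x+sv')=\mathsf E\,c(g)f(x),\qquad|c|\le Ca_j^p\,I_{E_k}.\tag{10}$$

Put $u=v'/\sigma$ and let $\gamma$ be the Gaussian density. Integration by parts gives

$$c(g)=\big((-\partial_u)^p(\chi_k\gamma)\big)(g-su)\big/\gamma(g).$$

Here $|u|\le b_j\le2$ and $|\langle u,g\rangle|\le a_j(g)$. If $c(g)\ne0$, then

$$a_k(g)\le2+3b_k|u|\le14,\qquad1\le a_{k+1}(g)+3b_{k+1}|u|\le7a_{k+1}(g).$$

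So $g\in E_k$ and $\gamma(g-su)\le C\gamma(g)$. Each derivative contributes a factor of at most $Ca_j$. This proves (10).

b) Put $\omega(\xi)=\lambda(\xi)/\xi$ and $\omega_1(\xi)=\xi\omega'(\xi)$. Then

$$\lambda(\xi+\zeta)=(\xi+\zeta)\omega(\xi)+\zeta\omega_1(\xi)+\zeta^2+\int e^{s\xi}(e^{s\zeta}-1-s\zeta)\,\kappa(ds).\tag{11}$$

We use (11) under $\mathsf E\chi_k$, with $\xi=\partial_{v_k}$ and $\zeta=\partial_{q_k}$.

Let $\psi$ be $\omega$ or $\omega_1$. By (8), $\psi(0)=0$, and $\psi'$ is a sum of terms $\xi^p\int_{-3}^1e^{s\xi}k_p(s)\,ds$ with $p\in\{2,3,4\}$ and integrable $k_p$. Moreover,

$$\psi(\partial_{v_k})=\sum_{j<k}\partial_{q_j-q_{j+1}}\int_0^1\psi'\big(\partial_{v_j+\theta(v_{j+1}-v_j)}\big)\,d\theta.$$

By (10), $\mathsf E\chi_k\psi(\partial_{v_k})f=\mathsf E\langle U_k^\psi,\nabla f\rangle$, where

$$U_k^\psi=\sum_{j<k}c_{jk}(g)(q_j-q_{j+1}),\qquad|c_{jk}|\le Ca_{j+1}^2I_{E_k}.$$

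Thus $|\ell U_k^\psi|\le CI_{E_k}\sum_{j\le k}|\ell q_j|\min(1,a_{j+1})^2$. On $E_k$ we have $\sum_{j\le k}\min(1,a_{j+1})\le C$. By the Cauchy–Schwarz inequality, $(\ell U_k^\psi)^2$ is at most $I_{E_k}$ times the right side of (9). The same bound holds for $(\ell q_k)^2I_{E_k}$.

The first term of (11) yields $U=\sum_kU_k^\omega$. The second yields

$$\tfrac14I_{E_k}\big(\partial^2_{q_k+U'}-\partial^2_{q_k-U'}\big),\qquad U'=U_k^{\omega_1}.$$

The third yields $\chi_k\partial_{q_k}^2$. By (10) with $p=0$, the fourth yields compensated jumps $sq_k$ with signed rates bounded by $CI_{E_k}$. Collect the positive terms in $\mathcal L^+$ and the negative ones in $\mathcal L^-$. The bounded overlap of the sets $E_k$ gives (9). □

**Lemma 4.** A vector $\epsilon$ of $n$ independent symmetric signs can be coupled with a standard Gaussian vector $g$ so that $\|\Phi(\epsilon-g)\|_p\le C(\log n+p)$ for all $p\ge2$.

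*Proof.* We convert variance from the signs into Gaussian variance in small steps. Half of the Gaussian part is kept for use in Lemma 3. The other half is set aside for good, which decouples the errors made at different scales.

a) *An identity.* Let $\mathbb P$ be the law of $\omega=(\epsilon,g,g')$, where $g,g'$ are standard Gaussian and the three vectors are independent. For $u\in[u_0,3/4]$, $u_0=1/(2n)$, put

$$x=\beta\epsilon+\sigma(g+g'),\qquad\beta^2=1-u,\quad\sigma^2=u/4.$$

Decrease $\beta^2$ by $\delta$ and increase the Gaussian variance by $\delta$. At $\delta=0$, the derivative of $\mathsf Ef(x)$ is

$$\frac1{2\beta^2}\sum_i\mathsf E(\partial_{v^i}^2-\partial_{v^i})f(x)=\frac1{2\beta^2}\sum_i\mathsf E\lambda(\partial_{v^i})f(x),$$

where $v^i$ is $\beta\epsilon_i$ times the $i$th unit vector. Indeed, the term containing $\kappa$ has mean zero, because $\kappa$ is antisymmetric about $-1$ and $\epsilon_i$ is symmetric.

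Given $(\epsilon,g')$, apply Lemma 3 to the $i$th term with $v_j=\beta\epsilon_im_i^j$. The resulting $U_i$ does not depend on $g'$. Integration by parts in $g'$ gives

$$\mathsf E\nabla^2f[v^i,U_i]=\sigma^{-1}\mathsf E\langle v^i,g'\rangle\langle U_i,\nabla f\rangle.$$

So the derivative equals

$$\mathsf E\{\langle b,\nabla f\rangle+\mathcal L^+f-\mathcal L^-f\}(x),\qquad b=\frac1{2\beta\sigma}\sum_i\epsilon_ig_i'U_i,\tag{12}$$

where $\mathcal L^\pm$ now denote centred generators depending on $(u,\epsilon,g)$. None of these objects depends on $t$.

Fix $t$ and put

$$\tilde a_{ik}^2=\sum_{j\le k}2^{(k-j)/4}\big(|m_i^j|^2+\langle m_i^j,g\rangle^2\big),\qquad V_u(g)=\sum_i\sum_{k<J}r_i^k(t)^2\min\Big(1,\frac{\tilde a_{i,k+1}}{\sqrt u}\Big)^3.$$

Use (9) with $\ell=\Phi_t$. Given $(\epsilon,g)$, the variable $\Phi_tb$ is centred normal with variance at most $CV_u/u$. The images of the jumps under $\Phi_t$ are bounded by $C$. Hence an increment $L^\pm$ over time $\delta$ of the process generated by $\mathcal L^\pm$ satisfies

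$$\log\mathsf E\big[e^{\theta\Phi_tL^\pm}\mid\omega\big]\le C\theta^2\delta V_u(g),\qquad|\theta|\le1.\tag{13}$$

Since $\int_0^1\min(1,a/\sqrt u)^3du\le3a^2$, Lemma 2 gives

$$\int_0^1\mathsf EV_u\,du\le6\operatorname{tr}Q_t\le CJ.\tag{14}$$

We also have $\min(1,a+a')^3\le4\min(1,a)^3+4a'^2$. Consequently,

$$V_u(g+h)\le4V_u(g)+4\langle h,Q_th\rangle/u\le4V_u(g)+C|h|^2/u.$$

Apply (C) to the set $\{V_u\le2\mathsf EV_u\}$. For small $c$ this gives

$$\log\mathsf E\exp(cuV_u)\le1+u\,\mathsf EV_u.\tag{15}$$

b) *A Markov chain.* Let $u_l=u_0+l\delta$, where $u_m=3/4$ and $\delta\le u_0$. Let $\omega_l$ and $\tilde\omega_l$ have law $\mathbb P$. Let $x_l,b_l$ be the values of $x,b$ at $(u_l,\omega_l)$. Put

$$y_l=x_l+\delta b_l+L_l^+,$$

$$\tilde x_l=\sqrt{1-u_{l+1}}\,\tilde\epsilon+\tfrac12\sqrt{u_l+2\delta}\,(\tilde g+\tilde g'),\qquad\tilde y_l=\tilde x_l+L_l^-.$$

Here $L_l^+$ and $L_l^-$ are increments over time $\delta$, with the generators evaluated at $(u_l,\omega_l)$ and $(u_l,\tilde\omega_l)$ respectively.

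Given $(\epsilon,g)$ and for small $\delta$, the vector $x_l+\delta b_l$ is non-degenerate Gaussian, because $b_l$ is linear in $g'$ with bounded coefficients. It is conditionally independent of $L_l^+$, whose characteristics are bounded. The same holds for $\tilde x_l$ and $L_l^-$. So the densities of $y_l$ and $\tilde y_l$ have first order expansions in $\delta$, with remainders $O(\delta^2)$ in $L^1$. The remainders are uniform in $l$ for fixed $n$.

By (12) the two expansions coincide. We may therefore couple $y_l$ and $\tilde y_l$ so that $P(y_l\ne\tilde y_l)=O(\delta^2)$. Form the Markov chain

$$\omega_l\to(\omega_l,L_l^+)\to y_l\to\tilde y_l\to(\tilde\omega_l,L_l^-)\to\omega_{l+1}.$$

The last transition uses only $\tilde\omega_l$. It keeps the signs, and applies to both Gaussian vectors the Ornstein–Uhlenbeck transition with

$$\varrho_l^2=\frac{u_l+\delta}{u_l+2\delta}.$$

Then $w_l=\tilde x_l-x_{l+1}$ has law $\mathcal N(0,\frac\delta2I)$. It is independent of $\omega_{l+1}$, and hence of the whole future of the chain.

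Add an independent $w\sim\mathcal N(0,\frac{u_0}2I)$. We obtain

$$x_m+\sum_lw_l+w=\tfrac12\epsilon^{(1)}+\tfrac{\sqrt3}2g^{(0)},$$

with independent signs $\epsilon^{(1)}$ and a standard Gaussian $g^{(0)}$ independent of them. Outside an event of probability $O(\delta)$, the difference between this vector and the initial signs $\epsilon$ is

$$\Delta=(x_0-\epsilon+w)+\sum_l\delta b_l+\sum_lL_l^+-\sum_lL_l^-.\tag{16}$$

c) *Exponential moments.* For functions $W_l$ we claim that

$$\log\mathsf E\exp\sum_l\delta W_l(\omega_l)\le\sum_l\frac\delta{12u_l}\max_\epsilon\log\mathsf E_{g,g'}\exp(12u_lW_l),\tag{17}$$

and that the same holds with $\tilde\omega_l$ in place of $\omega_l$.

All transitions of the chain $\omega_0,\tilde\omega_0,\omega_1,\dots$ preserve $\mathbb P$, so they are contractions of $L^2(\mathbb P)$. Pair each multiplier $e^{\delta W_l}$ with the adjacent Ornstein–Uhlenbeck transition, whose correlation we denote by $\varrho$. By (D), Hölder's inequality and duality, their product in either order has norm at most

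$$\max_\epsilon\|e^{\delta W_l}\|_{L^q(g,g')},\qquad q=\frac{2(1+\varrho^2)}{1-\varrho^2}\le\frac{12u_l}\delta.$$

For the multiplier at $\omega_0$, the Cauchy–Schwarz inequality suffices. This proves (17).

Take $W_l=cV_{u_l}$. By (14) and (15), for small $c$ and $\delta$, the right side of (17) is at most

$$C\int_{u_0}^1(u^{-1}+\mathsf EV_u)\,du+1\le CJ.$$

The same bound holds for $W_l=\pm c\,\Phi_tb_l$, as is seen by first integrating over $g'$.

The $L_l^+$ are martingale differences in forward time, and the $L_l^-$ are martingale differences in backward time. By (13), the exponential supermartingale inequality and the Cauchy–Schwarz inequality,

$$\mathsf E\exp\Big(\theta\sum_l\Phi_tL_l^+\Big)\le\Big\{\mathsf E\exp\Big(C\theta^2\sum_l\delta V_{u_l}(\omega_l)\Big)\Big\}^{1/2}\le e^{CJ}$$

for $|\theta|\le c$. The same argument applies to $L_l^-$ with $\tilde\omega_l$.

The image under $\Phi_t$ of the first term of (16) is subgaussian with bounded parameter, since $nu_0\le1$. Hölder's inequality now gives

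$$\mathsf E\exp(c|\Phi_t\Delta|)\le e^{CJ}\quad\text{for every }t.$$

d) *Conclusion.* Let $\delta\to0$ along a weakly convergent subsequence. Repeat the construction starting from $\epsilon^{(1)}$ alone, and continue in this way. This gives

$$\epsilon=\sum_{k\ge0}2^{-k}\big(\tfrac{\sqrt3}2g^{(k)}-\Delta^{(k)}\big)$$

with independent $g^{(k)}$. Their contribution $g$ is standard Gaussian. By convexity, $\mathsf E\exp(c|\Phi_t(\epsilon-g)|)\le e^{CJ}$ for every $t$.

For unit weights in (5), there is an $n^{-1/2}$-net of at most $n^2$ points. The maximum over this net has $L^p$-norm at most $C(J+p)$. Passing from the net to $T$ costs at most $n^{-1/2}|\epsilon-g|$, whose $L^p$-norm is at most $C\sqrt p$. □

Lemma 4 leads to a Gaussian process with a random covariance. The next two lemmas remove this randomness.

**Lemma 5.** Let $n=2m$. Choose one index from each pair $\{2i-1,2i\}$, independently and uniformly, and call the chosen set $I$. For each $I$ there are jointly Gaussian centred processes $X,X'$ with covariances $\sum_{i\in I}z_i\otimes z_i$ and $\sum_{i\notin I}z_i\otimes z_i$, such that

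$$v(I)=\max_t\operatorname{var}(X(t)-X'(t))\quad\text{satisfies}\quad\|v\|_p\le C(\log n+p),\quad p\ge2.$$

*Proof.* Let $P$ be the coordinate projection on $I$, and let $P'$ be the complementary projection. Write $P-P'=\operatorname{diag}(s)$ and put

$$A=\sum_{j<J}(M^{j+1}+M^j)\operatorname{diag}(s)(M^{j+1}-M^j)^\top.$$

Telescoping gives $\langle x,Ax\rangle=|Px|^2-|P'x|^2$. Equivalently,

$$|Px-Ax/2|=|P'x+Ax/2|\quad\text{for all }x.$$

So $O(P-A/2)=P'+A/2$ for some orthogonal matrix $O$.

Take $X=\Phi Pg$ and $X'=\Phi P'Og$. For $x=(z_i(t))_i$, the standard deviation of $X(t)-X'(t)$ is

$$|Px-O^\top P'x|=\tfrac12|Ax+O^\top Ax|\le|Ax|=|H_ts|.$$

By Lemma 2, for small $c$ and an independent standard Gaussian $g'$,

$$\mathsf E\exp(c|H_ts|^2)=\mathsf E\exp\big(\sqrt{2c}\,\langle H_t^\top g',s\rangle\big)\le\mathsf E\exp(2c|H_t^\top g'|^2)\le e^{CJ}.$$

Take the maximum over the net used in Lemma 4. Passing to $T$ increases the standard deviation by at most $2n^{-1/2}$. □

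**Lemma 6.** Let $h_i$ be independent, finitely valued random elements of a thin set, with $\sum P(h_i\ne0)\le\Lambda$ and $\Lambda\ge1$. Let $\epsilon_i$ be independent symmetric signs, independent of $h=(h_i)$. There is a centred Gaussian process $\Gamma$, independent of $h$, with covariance $\sum\mathsf Eh_i\otimes h_i$ and

$$\Big\|\sum\epsilon_ih_i-\Gamma\Big\|_p\le C(\log\Lambda+p),\qquad p\ge2.$$

*Proof.* Realize $h$ and an independent copy $h'$ by drawing two copies of each $h_i$ and choosing one of them at random. Let $K$ be the number of pairs different from $(0,0)$. Since $\mathsf EK\le2\Lambda$, we have $\|\log(2+K)\|_p\le C(\log\Lambda+p)$.

Given $h$, apply Lemma 4 to the non-zero $h_i$. This replaces $\sum\epsilon_ih_i$ by $X=\sum g_ih_i$ with an error of the required order.

Given the pairs, apply Lemma 5 to the non-zero ones. This yields a joint covariance $\mathcal C$ with $\|v\|_p\le C(\log\Lambda+p)$. The matrix $\mathsf E[\mathcal C\mid h]$ is again a joint covariance. Its marginals are $\sum h_i\otimes h_i$ and $\sum\mathsf Eh_i\otimes h_i$.

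Given $h$, draw $\Gamma$ so that $(X,\Gamma)$ is Gaussian with this covariance. The conditional law of $\Gamma$ does not depend on $h$.

Conditionally on $h$, the variances of $X-\Gamma$ are at most $\mathsf E[v\mid h]$. Its increments are dominated by a pseudometric (5) of mass at most $2(K'+\Lambda)$, where $K'\le K$ counts the non-zero $h_i$. By (A), its conditional $L^p$-norm is at most

$$C\{\mathsf E[v\mid h]+\log(2+K'+\Lambda)+p\}.$$

Taking $L^p$-norms completes the proof. □

**Proof of Theorem 1.** a) The bound does not involve $T$, so by weak compactness in $\mathbb R^T$ we may assume that $T$ is finite. We may also assume that $(\tau_i,Y_i)$ is finitely valued. To see this, truncate $\tau_i$ and round it downwards, and move $Y_i$ to a finite net of $\mathcal Z$. This does not increase the right side of (2), and the approximations converge in $L^2$.

Put

$$\Theta_p^p=\int_0^\infty\min(1,N(y))\,d(y^p).$$

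The quantity $\Theta_p$ increases with $p$. Since $P(\max\tau_i>y)\ge1-e^{-N(y)}$, we have $\Theta_p\le2\|\max\tau_i\|_p$.

b) We first treat the symmetrized sum. We claim that there is a centred Gaussian $\Gamma$, independent of all $(\tau_i,Y_i)$, with covariance $\sum\mathsf EZ_i\otimes Z_i$ and

$$\Big\|\sum\epsilon_iZ_i-\Gamma\Big\|_p\le C\Big\{\int\log^+N+p\,\Theta_p\Big\}.\tag{18}$$

Let $y_0=\inf\{y\ge0:N(y)\le1\}$, so that $y_0\le\Theta_p$. Put $y_b=2^{-b}y_0$. Split the summands into the layers $\{y_b<\tau_i\le y_{b-1}\}$, $b\ge1$, and the top layer $\{\tau_i>y_0\}$.

Given all $(\tau_i,Y_i)$, different layers use different signs. We can therefore couple the layers conditionally independently. The resulting Gaussian processes are independent, and their covariances add up to the required one.

By Lemma 6, layer $b$ costs at most $Cy_b(\log N(y_b)+p)$. These costs add up to at most $C(\int\log^+N+py_0)$.

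For the top layer use an independent Gaussian process. The variables $\eta_i=\tau_iI(\tau_i>y_0)$ satisfy $\sum\mathsf E\eta_i^q\le\Theta_q^q$ for $q\ge1$. By (B), the random sum has norm at most $Cp\Theta_p$. By (A), the Gaussian process has norm at most $C\sqrt p\,\Theta_2$. This proves (18).

c) For each $i$ take $2^K$ independent copies of $(\tau_i,Y_i)$. At the steps $k=K,\dots,1$, pair the $2^k$ remaining copies and keep one from each pair, chosen by a fresh sign. Let $S_k$ be the centred sum of the copies present before step $k$, divided by $2^k$. Let $S_0$ be the final centred sum, which has the law of $S$. Then

$$S_{k-1}=S_k+2^{1-k}\sum\epsilon\,h,$$

where $h=(Z-Z')/2$ runs through the pairs.

Each $h$ is $\max(\tau,\tau')$ times an element of the enlarged thin set. The corresponding counting function is at most $2^kN$. Apply (18) at step $k$. It replaces $S_{k-1}-S_k$ by a Gaussian process with covariance $2^{-k}\operatorname{cov}S$, independent of everything constructed earlier.

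The set $\{y:N(y)>2^{-k}\}$ has length at most $2^{k/p}\Theta_p$. Hence the error at step $k$ is at most

$$C2^{-k}\Big\{\int\log^+N+(k+p)2^{k/p}\Theta_p\Big\}.$$

Since $p\ge2$, these errors add up to at most the right side of (2).

Add an independent Gaussian process with covariance $2^{-K}\operatorname{cov}S$. This process and $S_K$ both tend to zero as $K\to\infty$, and a weak limit gives the required coupling. The construction does not depend on $p$. □

**Proof of Theorem 2.** (i) Put $y(s)=\inf\{y\ge0:N(y)\le s\}$. Break ties with independent uniform variables to define the ranks of the $\tau_i$ in decreasing order with respect to the measure $\sum_iP(\tau_i\in\cdot)$. This gives independent variables $R_i$ such that $\tau_i=y(R_i)$ a.s. and $\sum_iP(R_i\in\cdot)$ is the Lebesgue measure on $(0,n)$. Let $\epsilon_i$ be independent symmetric signs. It suffices to attain each of the two terms by a separate example.

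First let $Z_i$ be the constant function $\epsilon_i\tau_iI(R_i\le1/2)$. Then $P(S=0)\ge1/2$, and

$$\operatorname{var}G=\int_0^{1/2}y(s)^2ds\ge\tfrac12\Theta_2^2\ge\tfrac12\mathsf E\max\tau_i^2.$$

Hence $\mathsf E|S-G|\ge\mathsf E|G|I(S=0)\ge c\|\max\tau_i\|_2$.

Next put $y_l=y(2^l)$. Number the dyadic intervals of length $2^{-l}$ by $2^l\le v<2^{l+1}$, and keep only the levels with $y_l>0$. Let $h_v$ equal $1$ and $-1$ on the two halves of the $v$th interval, and 0 elsewhere. Define

$$Z_i=\tfrac14\epsilon_iy_lh_v\quad\text{if }(v-1)/2<R_i\le v/2,$$

and $Z_i=0$ if there is no such $v$. Then $v_1(Z_i)\le\tau_i$. Moreover,

$$4S=\sum_vy_lK_vh_v,\qquad4G=\sum_vy_lg_vh_v,$$

where the $K_v$ are integers and the $g_v$ are i.i.d. $\mathcal N(0,1/2)$.

Descend the dyadic tree, always choosing a half on which $(K_v-g_v)h_v\ge0$. With $d_v=\operatorname{dist}(g_v,\mathbb Z)$, this shows that every coupling satisfies

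$$4\|S-G\|\ge\min_{\text{branches}}\sum_ly_ld_{v(l)}.$$

Choose $\theta$ with $\mathsf Ee^{-\theta d_v}\le1/20$, and put $c_0=\theta^{-1}\log2$. The probability that $\sum_{l\le m}d_{v(l)}<c_0(m+1)$ for some branch and some $m$ is at most $\sum_m2^m10^{-m-1}=1/8$. Outside this event, summation by parts bounds the minimum below by $c_0\sum y_l$. Finally,

$$\sum_ly_l\ge\int_1^\infty y(s)\frac{ds}s=\int_0^\infty\log^+N(y)\,dy.$$

(ii) Let $H$ be an $n\times n$ Hadamard matrix. Let $Z_i$ equal $\frac12n^{-1/r}\epsilon_iH_{ij}$ on the $j$th of $n$ equal intervals. Then $v_r(Z_i)\le1$. The process $G$ has the same form, with standard normal $g_i$ in place of $\epsilon_i$.

Since $\max_j|(H^\top x)_j|\ge|x|$, every coupling satisfies

$$\|S-G\|\ge\tfrac12n^{-1/r}|\epsilon-g|\ge\tfrac12n^{-1/r-1/2}\sum_i\big||g_i|-1\big|.$$

Taking expectations completes the proof. □
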